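# TRIMMED $k$-MEANS: THE PRICE OF A CENTER

Claude

*Autonomous unpublished manuscript*

We ask how much contamination is needed to carry a prescribed number of the centers of a trimmed $k$-mean to infinity. Let the trimming level $\alpha$ be fixed, let the law have a continuous density on $\mathbb R^p$, and let the penalty behave like $x^s$ at the origin. We show that, as $k\to\infty$, capturing $j=o(k)$ centers takes a mass asymptotic to $cj/k$, and we identify $c$. The case $j=1$ gives the breakdown point. The same result holds almost surely for samples of size $n$ whenever $k\to\infty$ and $k/n\to0$. The constant is at most $(1-\alpha)s/(p+s)$, and for continuous log-concave densities it is equivalent to this bound as $p\to\infty$. We also find the limiting fraction of centers lost to a fixed proportion $\varepsilon<\min\{\alpha,1-\alpha\}$ of remote outliers. The proofs rest on the exact asymptotic value of one additional center.

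*AMS subject classifications.* Primary 62H30, 62F35; secondary 60F15, 94A29.

*Key words and phrases.* Trimmed $k$-means, breakdown point, high resolution quantization, robustness.

**1. Introduction.** Cuesta-Albertos, Gordaliza and Matrán (1997) introduced trimmed $k$-means as a robust form of quantization. One chooses $k$ centers and a part of the distribution of mass $1-\alpha$ so as to minimize, over that part, the mean of a penalty $\Phi$ of the distance to the nearest center. The minimum is the trimmed $k$-variation $V_{k,\Phi,\alpha}$. Those authors showed by example that a contamination much smaller than $\alpha$ can still draw a center away. They suggested that, for a law made of $k$ clusters, the breakdown point is at most the smallest of $\alpha$ and the cluster probabilities, whatever the penalty.

Later work on robustness has treated $k$ as a fixed number of clusters [see García-Escudero and Gordaliza (1999) and Hennig (2008)]. For closely related criteria, Gallegos and Ritter (2005) and Georgogiannis (2016) showed that the centers are fragile on general data sets and resistant on well-separated ones. The closest result we know is that of Brécheteau, Fischer and Levrard (2021). For fixed $k$, they bound the breakdown point from below by a "discernability factor," defined by comparing trimmed variations with consecutive numbers of centers. They prove that this factor is positive, bound it by the mass of the smallest cluster, and show that it is exact for a two-point law. They do not determine how it depends on $k$, on the dimension or on the penalty.

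A quantizer, however, has many centers and is applied to laws with no cluster structure. The loss of one center need not ruin it. This suggests the following question:

> How much contamination is needed to carry $j$ of the $k$ centers to infinity, when $k$ is large?

We answer it for every law $P$ with a continuous density on $\mathbb R^p$ and every penalty that is regularly varying at the origin with index $s>0$. No moment, separation or uniqueness condition is needed. There is a constant $c$ such that, as $k\to\infty$ with $1\le j=o(k)$, the required mass satisfies

$$\varepsilon_{k,j}(P)\sim \frac{cj}{k},\qquad 0<c\le (1-\alpha)\frac{s}{p+s}.\tag{1}$$

The average cluster has mass $(1-\alpha)/k$, so a center is captured by asymptotically at most the fraction $s/(p+s)$ of an average cluster. In a sample of size $n$ with $k/n\to0$, the required number of outliers is almost surely asymptotic to $cjn/k$, whether they are added or replace observations. For a fixed proportion $\varepsilon<\min\{\alpha,1-\alpha\}$ of remote outliers we obtain the limiting fraction of centers that can be captured. It is at least $(p+s)\varepsilon/(p\varepsilon+s(1-\alpha))$.

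The main difficulty is that breakdown is decided by the value of a single center. Limit theorems of the type of Zador (1982) and Bucklew and Wise (1982) are too coarse for this by a factor of order $k$. For ordinary quantizers, Graf, Luschgy and Pagès (2012) found the order of the difference between consecutive errors, by adding and deleting one center, and conjectured that the normalized differences converge. We prove the trimmed counterpart of their conjecture under the assumptions above:

$$V_{k-1,\Phi,\alpha}-V_{k,\Phi,\alpha}\sim\frac{s}{pk}\,V_{k,\Phi,\alpha}.\tag{2}$$

Trimming helps because it leaves regions of low density without centers. Bourne, Schmitzer and Wirth (2018) found this effect in a related penalized problem in the plane. We use the rim of the occupied region as a reservoir. Just inside it there are many clusters that are almost balls, and just outside it there is room for many balls of almost the same mass and cost. Exchanging one kind for the other determines the value of a center, with no knowledge of how the remaining centers are arranged.

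Section 2 reduces the question to inequalities between trimmed variations. The main results are in Section 3, and Section 4 evaluates the constant $c$. The longer proofs are collected in the Appendix.

**2. Notation and preliminary results.** We fix $\alpha\in(0,1)$ and put $h=1-\alpha$. The penalty $\Phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(x)<\Phi(\infty)$ for every $x$. The total mass of a finite Borel measure $\mu$ on $\mathbb R^p$ is $|\mu|$, and $\omega$ is the volume of the unit ball. For a finite set $M$ we write $B(M,r)=\{x:d(x,M)<r\}$, with $d(x,\varnothing)=\infty$. For $0\le u\le|\mu|$, let

$$K(M,\nu)=\int\Phi(d(x,M))\,d\nu,\qquad W(M,\mu,u)=\inf_{\nu\le\mu,\ |\nu|=u}K(M,\nu),\qquad W_m(\mu,u)=\inf_{\#M\le m}W(M,\mu,u).$$

Thus $W_m(\mu,u)$ is nonincreasing in $m$ and nondecreasing in $u$. For a probability $Q$ we have $V_{k,\Phi,\alpha}(Q)=W_k(Q,h)/h$. A trimmed $k$-mean of $Q$ is a set of $k$ points minimizing $W(\cdot,Q,h)$. One always exists [Cuesta-Albertos, Gordaliza and Matrán (1997), Theorem 3.1].

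We also use the gain of $M$ at radius $r$,

$$G(M,\mu,r)=\int\big(\Phi(r)-\Phi(d(x,M))\big)_+\,d\mu=\int_0^r\mu(B(M,x))\,d\Phi(x).\tag{3}$$

The next lemma restates the known fact that the best trimming keeps the mass nearest to $M$.

LEMMA 2.1. *For $0\le u<|\mu|$,*

$$W(M,\mu,u)=\int_0^\infty\big(u-\mu(B(M,x))\big)_+\,d\Phi(x)=\sup_{r\ge0}\{u\Phi(r)-G(M,\mu,r)\}.\tag{4}$$

PROOF. We have $K(M,\nu)=\int_0^\infty\nu(B(M,x)^c)\,d\Phi(x)$. The integrand is at least $(u-\mu(B(M,x)))_+$, with equality when $\nu$ consists of the mass nearest to $M$. The second identity follows from (3), because $u-\mu(B(M,x))$ is nonincreasing in $x$. □

In particular, for $m\ge1$ the function $W_m(\mu,\cdot)$ is upper semicontinuous on $[0,|\mu|)$, being an infimum of continuous functions.

Now let $\mu$ be the uncontaminated part of a probability, with $|\mu|=1-\varepsilon$. An *attack* is a sequence of measures $H_R$, $R=1,2,\dots$, of mass $\varepsilon$. It is *remote* if $H_R(A)\to0$ for every bounded set $A$. Let $J_k(\mu)$ be the largest $j$ such that, for some attack and some trimmed $k$-means $M_R$ of $\mu+H_R$, at least $j$ points of $M_R$ tend to infinity. Define $J_k^\circ(\mu)\le J_k(\mu)$ in the same way with remote attacks only. The *price of $j$ centers* at a probability $P$ is

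$$\varepsilon_{k,j}(P)=\inf\{\varepsilon: J_k((1-\varepsilon)P)\ge j\}.$$

The usual breakdown point is $\varepsilon_{k,1}(P)$.

For $La\le\varepsilon$, the *attack with $L$ atoms of mass $a$* is the remote attack

$$H_R=a\sum_{l=1}^L\delta_{lRv}+(\varepsilon-La)U_R,$$

where $v$ is a unit vector and $U_R$ is the uniform law on $B(0,R)$.

PROPOSITION 2.2. *Let $|\mu|=1-\varepsilon$ with $0\le\varepsilon<\min\{\alpha,h\}$, and let $1\le j\le k$.*

(a) *If $J_k(\mu)\ge j$, then $W_{k-j}(\mu,h-\varepsilon)\le W_k(\mu,h)$.*

(b) *Let $j\le L\le k$ and $La\le\varepsilon$. Suppose that*

$$W_{k-L}(\mu,h-La)<W_{k-b}(\mu,h-ba)\quad\text{for } b=0,\dots,j-1.$$

*Then the attack with $L$ atoms of mass $a$ sends at least $j$ centers to infinity, for every choice of the trimmed $k$-means.*

(c) *If $J_k^\circ(\mu)=j$, then $W_{k-j}(\mu,h-e)\le W_{k-j+1}(\mu,h-e+e/j)$ for some $e\in[0,\varepsilon]$.*

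REMARK 2.1. For $j=1$, part (a) is the comparison behind the discernability factor of Brécheteau, Fischer and Levrard (2021). Part (b) is its converse, apart from the case of equality.

From now on we assume the following.

(H1) $P$ has a density $f$ that is continuous on all of $\mathbb R^p$.

(H2) $\Phi>0$ on $(0,\infty)$, and there is $s\in(0,\infty)$ such that $\Phi(\lambda x)/\Phi(x)\to\lambda^s$ as $x\downarrow0$, for every $\lambda>0$.

By monotonicity, the convergence in (H2) is uniform for bounded $\lambda$. The quadratic penalty, Huber's penalty and the bounded penalty $1-e^{-x^2}$ all have $s=2$. We write

$$\phi_k=\Phi(k^{-1/p}),\qquad \beta=\frac p{p+s},$$

and we denote by $\widetilde W$ the functional $W$ for the penalty $x^s$.

PROPOSITION 2.3. *The limit $w(u)=\lim_k k^{s/p}\widetilde W_k(P,u)$ exists for $0\le u<1$. It is finite, and it is positive for $u>0$. The function $N=w^\beta$ is convex, with $N(0)=0$.*

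This is an auxiliary result, proved by adapting the classical argument for Zador's theorem [see Graf and Luschgy (2000), Section 6]. The function $(z,x)\mapsto z^{-s/p}x^{1/\beta}=z(x/z)^{1/\beta}$ is convex, and it is nondecreasing in $x\ge0$. Hence

$$(z,u)\mapsto z^{-s/p}w(u)\ \text{ is convex on }(0,\infty)\times[0,1).\tag{5}$$

The following notion lets us treat populations and samples together. Let $k=k_n\to\infty$. A sequence of measures with $|\mu_n|\le1$ is *admissible* if, for every $A>0$,

$$\sup\big\{|\mu_n(B(M,r))-P(B(M,r))|:\ \#M\le Ak,\ r\le Ak^{-1/p}\big\}\to0.\tag{6}$$

The constant sequence $P$ is admissible, and (6) is unaffected by changes that tend to zero in total variation. Covering a large ball by $O(k)$ balls of radius $k^{-1/p}$ shows that an admissible sequence is tight and that $|\mu_n|\to1$.

LEMMA 2.4. *Let $P_n$ be the empirical measures of an i.i.d. sequence with law $P$. If $k\to\infty$ and $k/n\to0$, then $\{P_n\}_n$ is almost surely admissible.*

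**3. Increments and breakdown of trimmed $k$-means.** All the results of this section assume (H1) and (H2). They depend on the following expansion, which remains accurate down to a single center.

THEOREM 3.1 (Value of a center). *The function $w$ is continuously differentiable on $(0,1)$, with $w'>0$. Put*

$$c(u)=\frac sp\,\frac{w(u)}{w'(u)}=\frac s{p+s}\,\frac{N(u)}{N'(u)}.\tag{7}$$

*Let $\{\mu_n\}_n$ be admissible, $u_n\to u\in(0,1)$ and $e_n\to0$. Let $m=m_n$ and $i=i_n$ be integers with $m/k\to1$ and $i/k\to0$. Then*

$$W_{m+i}(\mu_n,u_n+e_n)-W_m(\mu_n,u_n)=\frac{\phi_k\,w'(u)}{k}\Big[ke_n-c(u)\,i+o\big(1+|i|+k|e_n|\big)\Big].\tag{8}$$

Thus one more center compensates for retaining an additional mass $c(u)/k$.

COROLLARY 3.2. *Relation* (2) *holds for $P$ as $k\to\infty$. It holds almost surely for $P_n$ if $k\to\infty$ and $k/n\to0$.*

PROOF. Take $m=k$, $i=-1$, $u_n=h$ and $e_n=0$ in (8). The difference is asymptotic to $(s/p)\phi_kw(h)/k$, while $W_k(\mu_n,h)\sim\phi_kw(h)$ by Lemma A.1. □

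THEOREM 3.3 (Price of $j$ centers). *Let $\{\mu_n\}_n$ be admissible, $\varepsilon_n=1-|\mu_n|$ and $1\le j=j_n=o(k)$.*

(a) *If $\limsup k\varepsilon_n/j<c(h)$, then $J_k(\mu_n)<j$ for all large $n$.*

(b) *If $\liminf k\varepsilon_n/j>c(h)$, then, for all large $n$, the attack with $j$ atoms of mass $\varepsilon_n/j$ sends at least $j$ centers to infinity, for every choice of the trimmed $k$-means.*

*In particular, $\varepsilon_{k,j}(P)\sim c(h)\,j/k$.*

PROOF. (a) By (8), the difference $W_{k-j}(\mu_n,h-\varepsilon_n)-W_k(\mu_n,h)$ has the sign of $c(h)j-k\varepsilon_n+o(j)$. This is eventually positive, so Proposition 2.2(a) gives $J_k(\mu_n)<j$.

(b) Put $a=\varepsilon_n/j$ and take any integers $0\le b=b_n<j$. By (8), the difference $W_{k-j}(\mu_n,h-ja)-W_{k-b}(\mu_n,h-ba)$ has the sign of

$$(j-b)\big[c(h)-ka+o(1+ka)\big],$$

which is eventually negative. The sequence $b_n$ was arbitrary, so for large $n$ this holds for all $b<j$ simultaneously. Now apply Proposition 2.2(b) with $L=j$.

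The last assertion follows by applying (a) and (b) to $\mu_n=(1-\varepsilon_n)P$, for arbitrary sequences $\varepsilon_n\to0$. □

We next obtain the finite-sample version, in the sense of Donoho and Huber (1983). Let $\ell^{\rm add}_{n,j}$ be the least number of points whose addition to the sample can make $j$ centers of an empirical trimmed $k$-mean arbitrarily large. Define $\ell^{\rm rep}_{n,j}$ in the same way for replacement of observations.

THEOREM 3.4 (Finite-sample breakdown). *Let the sample be i.i.d. with law $P$, and let $k\to\infty$ and $k/n\to0$. Almost surely, for every sequence $1\le j=o(k)$,*

$$\ell^{\rm add}_{n,j}\sim\ell^{\rm rep}_{n,j}\sim c(h)\,\frac{jn}{k}.$$

PROOF. We work on the event of Lemma 2.4. Adding $\ell$ points leaves the uncontaminated part $\mu_n=nP_n/(n+\ell)$. Replacing $\ell$ points leaves a measure $\mu_n\le P_n$ of mass $1-\ell/n$. There are finitely many of the latter for each $n$, so we may assume that the same one is used throughout an attack. In both cases, if $\ell=o(n)$, then $\{\mu_n\}_n$ is admissible and $\varepsilon_n=(1+o(1))\ell/n$.

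Let $c'<c(h)$. Theorem 3.3(a), applied along any subsequence, shows that for large $n$ no $\ell\le c'jn/k$ captures $j$ centers. Let $c'>c(h)$, and use $j$ groups of $\lceil c'n/k\rceil$ coincident points. Since $n/k\to\infty$, we have $k\varepsilon_n/j\to c'$, and Theorem 3.3(b) applies. □

REMARK 3.1. The freedom to choose which observations to delete gives no advantage to first order. Also, the condition $k/n\to0$ cannot be weakened to $k=O(n)$. If $k/n\to x>0$ and $c(h)/x$ is not an integer, the conclusion is impossible for $j=1$.

Finally, we keep $\varepsilon$ fixed. For the measure $(1-\varepsilon)P$, the functions $w$ and $c$ become

$$w_\varepsilon(u)=(1-\varepsilon)\,w\Big(\frac u{1-\varepsilon}\Big),\qquad c_\varepsilon(u)=(1-\varepsilon)\,c\Big(\frac u{1-\varepsilon}\Big)=\frac sp\,\frac{w_\varepsilon(u)}{w_\varepsilon'(u)}.$$

THEOREM 3.5 (Fraction of captured centers). *Let $0<\varepsilon<\min\{\alpha,h\}$. For remote attacks,*

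$$\lim_{k\to\infty}\frac{J_k^\circ((1-\varepsilon)P)}k=\theta(\varepsilon):=\max_{0\le e\le\varepsilon}\ \frac{e}{e+c_\varepsilon(h-e)}.\tag{9}$$

*For arbitrary attacks,*

$$\limsup_{k\to\infty}\frac{J_k((1-\varepsilon)P)}k\le1-\Big(\frac{w_\varepsilon(h-\varepsilon)}{w_\varepsilon(h)}\Big)^{p/s}<1.\tag{10}$$

**4. Application.** We now evaluate the price, still under (H1) and (H2). We begin with a bound that does not depend on the density.

PROPOSITION 4.1. *We have $0<c(u)\le us/(p+s)$ for $0<u<1$. Consequently, for $0<\varepsilon<\min\{\alpha,h\}$,*

$$\theta(\varepsilon)\ge\frac{(p+s)\,\varepsilon}{p\varepsilon+sh}.\tag{11}$$

*The bound on $c(u)$ is attained if $f$ equals its maximum throughout a cube $C$ and $u<2^{-p}\omega P(C)$.*

PROOF. Since $N$ is convex and $N(0)=0$, we have $N(u)\le uN'(u)$, and (7) gives the bound. Taking $e=\varepsilon$ in (9) gives (11).

For the last assertion, let $t=\max f$. Every $k$-set satisfies $P(B(M,r))\le kt\omega r^p$. For the midpoints of a division of $C$ into $k=l^p$ equal cubes, equality holds until the covered mass reaches $2^{-p}\omega P(C)$. Below that level, (4) gives $w(u)=\int_0^\infty(u-t\omega x^p)_+\,d(x^s)$. This is proportional to $u^{1/\beta}$, so $N$ is linear there. □

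For example, take the quadratic penalty in dimension 10, with 10% trimming. By (11), 5% of outliers can capture more than a quarter of the centers for large $k$, whatever the continuous density.

On the line the constant is explicit.

PROPOSITION 4.2. *Let $p=1$ and $t_f(x)=\sup\{t:P(f\ge t)\ge x\}$. Then*

$$c(u)=\frac s{1+s}\int_0^u\Big(\frac{t_f(u)}{t_f(x)}\Big)^{s/(1+s)}dx.$$

For a standard normal variable $Z$, with $z$ defined by $\Pr(|Z|>z)=\alpha$, this becomes

$$c(h)=\frac s{\sqrt{1+s}}\,\exp\Big(-\frac{sz^2}{2(1+s)}\Big)\Pr\Big(|Z|\le\frac z{\sqrt{1+s}}\Big).$$

Table 1 shows that more trimming does not always raise the breakdown point, and that neither of the two usual penalties is uniformly better.

TABLE 1. *Limit of $k\,\varepsilon_{k,1}(P)$ for a normal law on the line*

| Penalty | $\alpha=0.01$ | $\alpha=0.10$ | $\alpha=0.25$ | $\alpha=0.50$ |
|---|---|---|---|---|
| $s=1$ | 0.13 | 0.27 | 0.30 | 0.23 |
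| $s=2$ | 0.11 | 0.31 | 0.37 | 0.30 |

In high dimension the bound of Proposition 4.1 becomes exact for a large class of laws.

PROPOSITION 4.3. *Fix $s$. For each $p$, let $X_p$ have a continuous density $f_p$ on $\mathbb R^p$, and let $c_p$ be the corresponding function* (7). *Suppose that $p^{-1}(\log f_p(X_p)-a_p)\to0$ in probability for some constants $a_p$. Then*

$$p\,c_p(u)\to su\quad\text{as }p\to\infty,\qquad 0<u<1.$$

Every log-concave density on $\mathbb R^p$ satisfies $\operatorname{Var}\log f_p(X_p)\le p$. This is a theorem of Nguyen and of Wang [see Fradelizi, Madiman and Wang (2016), Theorem 2.3]. Proposition 4.3 therefore covers all continuous log-concave densities, including normal laws with arbitrary nonsingular covariances. For these laws, letting first $k$ and then $p$ tend to infinity, *trimmed $k$-medians have half the breakdown point of trimmed $k$-means.*

**5. Conclusions.** For a continuous density, trimming does protect a large quantizer. By (10), a positive fraction of the centers survives any contamination smaller than $\min\{\alpha,1-\alpha\}$. The protection weakens with the dimension, however. By (1), a small mass $\varepsilon$ can capture, to first order, at least $1+p/s$ times its proportional share $k\varepsilon/(1-\alpha)$ of the centers.

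The factor has a geometric origin. A small ball of radius $r$ has mean penalty close to $\Phi(r)\,p/(p+s)$. Relative to the marginal cost $\Phi(r)$ of retained mass, it saves only the fraction $s/(p+s)$, whereas an atom with its own center saves the whole of it. Only the behavior of $\Phi$ at the origin enters, so bounding the penalty at infinity does not change the asymptotic price.

Our results have three limitations. First, the rim argument needs $\alpha>0$ and continuity of $f$ on the whole space. It covers neither the uniform law on a cube nor the original conjecture of Graf, Luschgy and Pagès. Second, we give no rate of convergence in $k$, and Proposition 4.3 concerns an iterated limit. Third, for fixed $\varepsilon$ we have determined the captured fraction only for remote attacks. When contamination inside the data is also allowed, we know only that its limit points lie between (9) and (10). Theorems 3.3 and 3.4 allow arbitrary contamination.

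## APPENDIX

PROOF OF PROPOSITION 2.2. Consider an attack $H_R$ and trimmed $k$-means $M_R$, and put $E_R=W_k(\mu+H_R,h)$. Every subsequence has a further subsequence along which $b$ centers tend to infinity and the others converge to the points of a set $M$ with $\#M\le k-b$. By bounded convergence, $G(M_R,\mu,r)\to G(M,\mu,r)$ for each $r$. Hence (4) gives, for $0\le e\le\varepsilon$,

$$\sup_r\lim_R\{(h-e)\Phi(r)-G(M_R,\mu,r)\}\ge W_{k-b}(\mu,h-e).\tag{12}$$

Also, by (4), $E_R\ge h\Phi(r)-G(M_R,\mu,r)-G(M_R,H_R,r)$.

(a) Choose the attack so that $b\ge j$. Since $G(M_R,H_R,r)\le\varepsilon\Phi(r)$, (12) gives $\liminf E_R\ge W_{k-j}(\mu,h-\varepsilon)$. Discarding $H_R$ shows that $E_R\le W_k(\mu,h)$.

(b) Suppose that $b<j$ along some subsequence, and fix $r$. For large $R$, each center is within distance $r$ of at most one atom, and a convergent center is within distance $r$ of none. Moreover, $U_R(B(M_R,r))\to0$. Thus $G(M_R,H_R,r)\le ba\Phi(r)+o(1)$, and (12) gives $\liminf E_R\ge W_{k-b}(\mu,h-ba)$. Placing a center on each atom gives $E_R\le W_{k-L}(\mu,h-La)$, which contradicts the hypothesis.

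(c) Choose a remote attack with $b=j$, and an optimal retained measure $\tau_R(\mu+H_R)$, where $0\le\tau_R\le1$. Let $\xi_R$ be the restriction of $\tau_RH_R$ to the Voronoi cells of the $j$ escaping centers. Put $e_R=|\xi_R|$ and $T_R=K(M_R,\xi_R)$. We may assume that $e_R\to e\in[0,\varepsilon]$.

The rest of the retained measure has mass $h-e_R$. The $H_R$-mass within distance $r$ of the convergent centers tends to zero. Therefore

$$E_R-T_R\ge(h-e_R)\Phi(r)-G(M_R,\mu,r)-o(1),$$

and (12) gives $\liminf(E_R-T_R)\ge W_{k-j}(\mu,h-e)$.

One of the escaping centers carries a mass at most $e_R/j$ of $\xi_R$. Keep the other $j-1$, with their shares of $\xi_R$, and use $k-j+1$ centers for $\mu$. This gives

$$E_R\le T_R+W_{k-j+1}(\mu,h-e_R+e_R/j).$$

Upper semicontinuity completes the proof. □

PROOF OF PROPOSITION 2.3. We identify densities with the measures they define. A regular grid in a cube of probability greater than $u$ shows that $\widetilde W_k(P,u)=O(k^{-s/p})$. For $u>0$, absolute continuity provides $\lambda>0$ such that $P(B(M,\lambda k^{-1/p}))\le u/2$ for every $k$-set $M$. Hence $k^{s/p}\widetilde W_k(P,u)\ge\lambda^su/2$.

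Let $U$ be the uniform law on the unit cube and, for $0\le\eta\le1$, put

$$N_0(\eta)=\Big(\inf_{m\ge1}m^{s/p}\widetilde W_m(U,\eta)\Big)^\beta.$$

Copying a solution into $l^p$ equal subcubes gives $\widetilde W_{ml^p}(U,\eta)\le l^{-s}\widetilde W_m(U,\eta)$. With monotonicity in $m$, this shows that the infimum is also the limit as $m\to\infty$. By scaling, the least cost of retaining the fraction $\eta$ of the measure $aI_C$, where $C$ is a cube, with $m$ centers is at least

$$m^{-s/p}\big(a^\beta\operatorname{vol}(C)\,N_0(\eta)\big)^{1/\beta},\tag{13}$$

and it equals this quantity up to $o(m^{-s/p})$.

Let $g=\sum_la_lI_{C_l}$ be a probability density, with finitely many nonoverlapping cubes $C_l$. Define

$$N_g(u)=\inf\Big\{\sum_la_l^\beta\operatorname{vol}(C_l)N_0(\eta_l):\ 0\le\eta_l\le1,\ \sum_la_l\operatorname{vol}(C_l)\eta_l\ge u\Big\}.\tag{14}$$

By Hölder's inequality, for $x_l\ge0$,

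$$\inf\Big\{\sum_lz_l^{-s/p}x_l^{1/\beta}:\ z_l>0,\ \sum_lz_l\le1\Big\}=\Big(\sum_lx_l\Big)^{1/\beta}.\tag{15}$$

Assigning $\lfloor z_lk\rfloor$ centers to $C_l$ therefore gives

$$\limsup_k k^{s/p}\widetilde W_k(g,u)\le N_g(u)^{1/\beta}.$$

Apply this to $U$ divided into $2^p$ cubes, with one retained fraction on half of them and another on the rest. It follows that $N_0$ is midpoint convex. Being bounded, it is convex. Hence $N_g$ is convex and nondecreasing, with $N_g(0)=0$.

Conversely, take $k$-sets $M$ and measures $\nu\le g$ of mass $u$ and cost $O(k^{-s/p})$. Discard the mass at distance at least $k^{-1/(2p)}$ from $M$, and the mass within that distance of the boundaries of the cubes. The discarded mass is $o(1)$, by Markov's inequality for the first part. Every remaining point has its nearest center in the interior of its own cube. Thus (13) and (15) give

$$\liminf_kk^{s/p}\widetilde W_k(g,u)\ge N_g(u-\delta)^{1/\beta}$$

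for every small $\delta>0$. Since $N_g$ is continuous on $(0,1)$, the proposition holds for $g$.

Finally, take such densities $g_l$ with $\delta_l=\|g_l-f\|_1\to0$. Replacing a retained density by its minimum with $g_l$ or with $f$ shows that

$$\widetilde W_k(g_l,u-\delta_l)\le\widetilde W_k(P,u)\le\widetilde W_k(g_l,u+\delta_l).$$

All limit points of $(k^{s/p}\widetilde W_k(P,u))^\beta$ therefore lie between $N_{g_l}(u-\delta_l)$ and $N_{g_l}(u+\delta_l)$. The first inequality also shows that the convex functions $N_{g_l}$ are uniformly bounded on compact subsets of $(0,1)$, and hence uniformly Lipschitz on such sets. So the limit exists and equals $\lim_lN_{g_l}(u)$, which is convex in $u$. □

PROOF OF LEMMA 2.4. Fix $A$, $\eta\in(0,1)$ and a cube $C$. Divide $C$ into $O(k)$ cubes of diameter at most $\eta k^{-1/p}$, and regard $C^c$ as one more cell. Let $S_n$ be the sum of $|P_n-P|$ over the cells. By the Cauchy–Schwarz inequality, $ES_n=O(\sqrt{k/n})$. Changing one observation changes $S_n$ by at most $2/n$, so McDiarmid's (1989) inequality gives $\Pr(S_n-ES_n>x)\le e^{-nx^2/2}$. Thus $S_n\to0$ almost surely.

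Let $M$ and $r$ be as in (6). The small cubes that meet both $B(M,r)$ and its complement lie in at most $Ak$ spherical shells. The union $D$ of these shells has volume $O(\eta)$, with a constant depending only on $A$ and $p$. Moreover,

$$|P_n(B(M,r))-P(B(M,r))|\le S_n+P(C^c)+P(D).$$

Let $\eta\downarrow0$ and $C\uparrow\mathbb R^p$ along sequences, and use absolute continuity. It suffices to do this for integer $A$. □

We now prepare the proof of Theorem 3.1. The first lemma transfers Proposition 2.3 to admissible sequences and general penalties.

LEMMA A.1. *If $\{\mu_n\}_n$ is admissible, $m/k\to z\in(0,\infty)$ and $u_n\to u\in(0,1)$, then*

$$W_m(\mu_n,u_n)/\phi_k\to z^{-s/p}w(u).$$

PROOF. Let a superscript $A$ indicate that distances are truncated at $Ak^{-1/p}$. Equivalently, the integral in (4) stops at that point. For fixed $A$ and $v\in(0,1)$,

$$\sup_{\#M\le m}\big|W^A(M,\mu_n,v)/\phi_k-k^{s/p}\widetilde W^A(M,P,v)\big|\to0.\tag{16}$$

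Indeed, (4) and (6) allow us to replace $\mu_n$ by $P$. By (H2), the two normalized truncated penalties differ uniformly by $o(1)$.

Clearly $W^A\le W$. If $W^A(M,\mu,v)<\delta\,\Phi(Ak^{-1/p})$, then (4) forces $\mu(B(M,Ak^{-1/p}))>v-\delta$, and so $W(M,\mu,v-\delta)\le W^A(M,\mu,v)$. The same statements hold for $\widetilde W$.

Take a sequence of sets with bounded normalized cost at level $v$ in either of the two problems, and choose $A$ large. By (16), its normalized cost at level $v-\delta$ in the other problem is no greater, up to $o(1)$. All limit points of $W_m(\mu_n,u_n)/\phi_k$ thus lie between $z^{-s/p}w(u-2\delta)$ and $z^{-s/p}w(u+2\delta)$. Let $\delta\downarrow0$. □

The second lemma constructs the reservoir. Given a nonempty finite set $M$ and a measure $\nu$, write $\nu=\sum_{y\in M}\nu_y$ according to a Voronoi partition. The normalized mass and cost of the cluster at $y$ are

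$$b_y=k|\nu_y|,\qquad K_y=\frac k{\phi_k}K(\{y\},\nu_y).$$

LEMMA A.2. *Let $\{\mu_n\}_n$ be admissible and $u\in(0,1)$. Suppose that $\nu_n\le\mu_n$ and*

$$\#M_n/k\to1,\qquad|\nu_n|\to u,\qquad K(M_n,\nu_n)/\phi_k\to w(u).$$

*Then $w$ is differentiable at $u$. Put $q=(p+s)c(u)/s$ and $\Gamma(a)=\beta w'(u)\,a\,(a/q)^{s/p}$. Along a suitable subsequence, for every $\eta>0$ and every sequence $a_n\in[q/2,2q]$, there is $\delta>0$ such that the following hold for large $n$.*

(a) *At least $\delta k$ centers $y\in M_n$ satisfy $b_y\le q+\eta$ and $K_y\ge\Gamma(q)-\eta$.*

(b) *There are at least $\delta k$ points $z$, with measures $\sigma_z$, such that*

$$\nu_n+\sum_z\sigma_z\le\mu_n,\qquad k|\sigma_z|\ge a_n,\qquad\frac k{\phi_k}K(\{z\},\sigma_z)\le\Gamma(a_n)+\eta.$$

PROOF. Pass to a subsequence along which $k^{-1}\sum_{y\in M_n}\delta_y$ converges vaguely, and let $S$ be the support of the limit. Every neighborhood of a point of $S$ eventually contains at least a fixed positive multiple of $k$ centers. Every compact set disjoint from $S$ contains $o(k)$ centers.

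Let $\rho^s$ be any subgradient of the convex function $w$ at $u$. It is positive, since it is at least $w(u)/u$. Put

$$\gamma=\frac spw(u),\qquad\kappa=\int(1-\|x\|^s)_+\,dx=(1-\beta)\omega,\qquad t=\frac\gamma{\kappa\rho^{p+s}}.$$

Take the tangent plane of the convex function $z^{-s/p}x^{1/\beta}$ at $(1,N(u))$, and then the supporting line of $N$ corresponding to $\rho^s$. This gives

$$z^{-s/p}w(v)\ge w(u)+\rho^s(v-u)-\gamma(z-1),\qquad z>0,\ 0\le v<1.$$

Define

$$\Lambda(M,\nu)=K(M,\nu)/\phi_k-\rho^s|\nu|+\gamma\,\#M/k.$$

By the last inequality and Lemma A.1,

$$\liminf_n\big[\Lambda(M_n',\nu_n')-\Lambda(M_n,\nu_n)\big]\ge0\tag{17}$$

whenever $\nu_n'\le\mu_n$ and $1/2\le\#M_n'/k\le2$. To check this, pass to a subsequence on which $\#M'_n/k$ and $|\nu_n'|$ converge. If the limiting mass is $0$, use $K\ge0$. If it is $1$, use monotonicity in the mass and let $v\uparrow1$. The inequality also holds along subsequences.

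*Step 1. For each $\eta>0$, all but $o(k)$ centers satisfy*

$$\rho^sb_y-K_y\ge\gamma-\eta.\tag{18}$$

Otherwise, for some $\delta\in(0,1/4)$ and infinitely many $n$, we could delete $\lfloor\delta k\rfloor$ centers violating (18), together with their measures $\nu_y$. This would lower $\Lambda$ by at least $\delta\eta-o(1)$, contradicting (17).

*Step 2. For each $\eta,\lambda>0$, all but $o(k)$ of the centers in any given bounded set satisfy*

$$\lambda^sb_y-K_y\le\kappa f(y)\lambda^{p+s}+\eta.\tag{19}$$

Let $Y$ be the set of violators and $r=\lambda k^{-1/p}$. By (H2), (3) and (6),

$$\frac1k\sum_{y\in Y}(\lambda^sb_y-K_y)\le\frac{G(Y,\mu_n,r)}{\phi_k}+o(1)=\frac{G(Y,P,r)}{\phi_k}+o(1)\le\sum_{y\in Y}\frac{G(\{y\},P,r)}{\phi_k}+o(1).$$

By (H1) and (H2), $kG(\{y\},P,r)/\phi_k\to\kappa f(y)\lambda^{p+s}$ uniformly on bounded sets. Hence $\eta\,\#Y/k\to0$.

Steps 1 and 2, with $\lambda=\rho$ and $\eta$ arbitrarily small, show that

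$$f\ge t\quad\text{on }S.\tag{20}$$

*Step 3. If a closed ball $D$ is disjoint from $S$, then $\nu_n(D)\to0$.*

Choose a slightly larger concentric closed ball $D'$ disjoint from $S$. For fixed $A$ and large $n$,

$$\nu_n(D)\le\mu_n\big(B(M_n\cap D',Ak^{-1/p})\big)+\frac{K(M_n,\nu_n)}{\Phi(Ak^{-1/p})}.$$

The set in the first term has volume $o(1)$, so that term tends to zero by (6). The second term tends to $w(u)/A^s$. Let $A\to\infty$.

Since $\{\mu_n\}_n$ is tight and $|\nu_n|\to u>0$, Step 3 shows that $S\ne\varnothing$. Since $f$ is integrable, (20) shows that $S\ne\mathbb R^p$. We may therefore fix a boundary point $x_0$ of $S$.

*Step 4. Vacant sites.* Let $D$ be a closed ball of positive radius disjoint from $S$, and let $0<\lambda_n\le A$. Consider the points $z$ of the grid $2Ak^{-1/p}\mathbb Z^p$ for which $B(z,Ak^{-1/p})\subset D$. Their number is asymptotic to a positive multiple of $k$. Put $r_n=\lambda_nk^{-1/p}$, and let $\sigma_z$ be the restriction of $\mu_n-\nu_n$ to $B(z,r_n)$. These balls are disjoint. We claim that, for each $\eta>0$, all but $o(k)$ of the sites satisfy

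$$k|\sigma_z|\ge\omega f(z)\lambda_n^p-\eta,\qquad\frac k{\phi_k}K(\{z\},\sigma_z)\le\beta\omega f(z)\lambda_n^{p+s}+\eta.\tag{21}$$

For any set $Z$ of sites,

$$\sum_{z\in Z}|\sigma_z|\ge\mu_n(B(Z,r_n))-\nu_n(D),$$

$$\sum_{z\in Z}K(\{z\},\sigma_z)\le\Phi(r_n)\,\mu_n(B(Z,r_n))-G(Z,\mu_n,r_n).$$

By (3) and (6), we may replace $\mu_n$ by $P$ on the right, with errors $o(1)$ and $o(\phi_k)$, respectively. By Step 3, (H1) and (H2), the two right-hand sides are then

$$\frac1k\sum_{z\in Z}\omega f(z)\lambda_n^p+o(1)\qquad\text{and}\qquad\frac{\phi_k}k\sum_{z\in Z}\beta\omega f(z)\lambda_n^{p+s}+o(\phi_k).$$

Taking for $Z$ the violators of either inequality in (21) proves the claim.

Now take $\lambda_n=\rho$ and a small $\delta>0$. Add $\lfloor\delta k\rfloor$ sites satisfying (21), with their measures $\sigma_z$, to $(M_n,\nu_n)$. The change in $\Lambda$ is at most

$$\delta\Big[\gamma-\kappa\rho^{p+s}\min_Df+(1+\rho^s)\eta\Big]+o(1).$$

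By (17), and since $\eta$ is arbitrary, $\min_Df\le t$. Shrinking $D$ gives $f\le t$ outside $S$. Together with (20) and continuity, this yields

$$f(x_0)=t=\frac{\gamma}{\kappa\rho^{p+s}}.$$

Neither $x_0$ nor $\gamma$ depends on the subgradient chosen. Hence that subgradient is unique, and $w'(u)=\rho^s$. It follows that

$$c(u)=\gamma/\rho^s,\qquad q=\omega t\rho^p,\qquad\Gamma(q)=\rho^sq-\gamma,\qquad\Gamma(\omega t\lambda^p)=\beta\omega t\lambda^{p+s}.$$

*Step 5. Proof of* (a) *and* (b). Let $\zeta>0$ be small. Apply Steps 1 and 2 in a sufficiently small neighborhood of $x_0$. For large $n$, at least a fixed positive multiple of $k$ centers satisfy

$$\rho^sb_y-K_y\ge\kappa t\rho^{p+s}-\zeta^2$$

and

$$\lambda^sb_y-K_y\le\kappa t\lambda^{p+s}+\zeta^2\quad\text{for }\lambda=\rho-\zeta,\ \rho,\ \rho+\zeta.$$

Subtracting gives

$$(\lambda^s-\rho^s)\,b_y\le\kappa t(\lambda^{p+s}-\rho^{p+s})+2\zeta^2.$$

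The choices $\lambda=\rho\pm\zeta$ show that $b_y=\kappa t\rho^p(p+s)/s+O(\zeta)=q+O(\zeta)$. The two inequalities at $\lambda=\rho$ then show that $K_y=\Gamma(q)+O(\zeta)$. Taking $\zeta$ small proves (a).

For (b), define $\lambda_n$ by $\omega t\lambda_n^p=a_n+\zeta$. Choose $D$ disjoint from $S$ and so close to $x_0$ that $|f-t|\le\zeta^2$ on $D$. Apply (21) with $\zeta^2$ in place of $\eta$. The normalized masses are at least $a_n+\zeta-O(\zeta^2)$, and the normalized costs are at most $\Gamma(a_n+\zeta)+O(\zeta^2)$. Again it suffices to take $\zeta$ small. □

PROOF OF THEOREM 3.1. Choose $M_n$ and $\nu_n\le\mu_n$ with $\#M_n=m$, $|\nu_n|=u_n$ and

$$K(M_n,\nu_n)\le W_m(\mu_n,u_n)+\phi_k/k^2.$$

By Lemma A.1, these satisfy the hypotheses of Lemma A.2. Since we may take $\mu_n=P$ and any $u$, the function $w$ is differentiable on $(0,1)$. Being convex, it is continuously differentiable, and $w'(u)\ge w(u)/u>0$.

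We first prove the inequality "$\le$" in (8). It is enough to show that every subsequence has a further subsequence along which it holds, so we may use conclusions (a) and (b) of Lemma A.2. Fix a small $\zeta>0$ and put

$$\Delta=1+|i|+k|e_n|,\qquad L=\lceil\Delta/\zeta\rceil,\qquad\eta=\zeta^2,\qquad a_n=\frac{L(q+\eta)+ke_n}{L+i}.$$

Then $L=o(k)$, $|i|\le\zeta L$ and $a_n=q+O(\zeta)$. Here and below, the implied constants do not depend on $n$ or $\zeta$.

For large $n$, delete $L$ of the centers in Lemma A.2(a), together with their clusters. Add $L+i$ of the sites in Lemma A.2(b), together with their measures. The result has at most $m+i$ centers. Its retained measure is dominated by $\mu_n$ and has mass at least

$$u_n-\frac{L(q+\eta)}k+\frac{(L+i)a_n}k=u_n+e_n.$$

In units of $\phi_k/k$, the increase in cost is at most

$$(L+i)\big(\Gamma(a_n)+\eta\big)-L\big(\Gamma(q)-\eta\big).$$

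We have $\Gamma'(q)=w'(u)$, $\Gamma(q)=w'(u)(q-c(u))$ and $(L+i)(a_n-q)=L\eta+ke_n-iq$. By Taylor's formula, the last display equals

$$i\,\Gamma(q)+w'(u)(ke_n-iq)+O(L\zeta^2)=w'(u)\big[ke_n-c(u)i\big]+O(\zeta\Delta).$$

Since $\zeta$ is arbitrary, this proves "$\le$". Applying the same inequality at $(m+i,u_n+e_n)$, with increments $(-i,-e_n)$, proves "$\ge$". □

PROOF OF THEOREM 3.5. Put $\mu=(1-\varepsilon)P$. Since $W_m(\mu,u)=(1-\varepsilon)W_m(P,u/(1-\varepsilon))$, Lemma A.1 and (8) hold for $\mu$ at levels in $(0,1-\varepsilon)$, with $w_\varepsilon$ and $c_\varepsilon$ in place of $w$ and $c$.

Suppose that $J_k(\mu)/k\to x$ along a subsequence. For every $z>1-x$, Proposition 2.2(a) and Lemma A.1 give $z^{-s/p}w_\varepsilon(h-\varepsilon)\le w_\varepsilon(h)$. This proves (10).

Next let $j=J_k^\circ(\mu)$, and suppose that $j/k\to x>0$ along a subsequence. By (10), $x<1$. Put $m=k-j$, and let $e_k$ be given by Proposition 2.2(c). We may assume that $e_k\to e\in[0,\varepsilon]$. Apply (8) with $m$ in the role of $k$:

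$$0\le W_{m+1}(\mu,h-e_k+e_k/j)-W_m(\mu,h-e_k)=\frac{\phi_m\,w_\varepsilon'(h-e)}m\Big[\frac{me_k}j-c_\varepsilon(h-e)+o(1)\Big].$$

Thus $e(1-x)/x\ge c_\varepsilon(h-e)$, and so $x\le\theta(\varepsilon)$.

For the converse, fix $e\in(0,\varepsilon]$ and $0<x'<x<e/(e+c_\varepsilon(h-e))$. By (5), the function

$$\psi(y)=(1-y)^{-s/p}\,w_\varepsilon(h-ye/x),\qquad0\le y\le x,$$

is convex. Moreover,

$$\psi'(x)=(1-x)^{-s/p}\,w_\varepsilon'(h-e)\Big[\frac{c_\varepsilon(h-e)}{1-x}-\frac ex\Big]<0,$$

so $\psi$ is strictly decreasing. Take $L=\lfloor xk\rfloor$ and $a=e/L$. By Lemma A.1, applied along subsequences on which $b/k$ converges,

$$\liminf_k\ \min_{0\le b<x'k}\frac{W_{k-b}(\mu,h-ba)}{\phi_k}\ge\psi(x')>\psi(x)=\lim_k\frac{W_{k-L}(\mu,h-La)}{\phi_k}.$$

Proposition 2.2(b) now gives $J_k^\circ(\mu)\ge x'k$ for large $k$. Optimizing over $x'$, $x$ and $e$ proves (9). □

PROOF OF PROPOSITION 4.2. On the unit interval, $m$ centers cover a length at most $2mr$ at radius $r$. The midpoints of $m$ equal subintervals attain this bound until the interval is covered. By (4),

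$$m^s\,\widetilde W_m(U,\eta)=\frac{\eta^{1+s}}{2^s(1+s)},$$

so $N_0(\eta)=\eta N_0(1)$. Since $\beta<1$, the infimum in (14) is attained by retaining the highest values of $g$ first. Thus

$$N_g(u)=N_0(1)\int_0^ut_g(x)^{\beta-1}\,dx,$$

where $t_g$ is defined as $t_f$ is, for the law with density $g$.

If $g_l\to f$ in $L^1$, then $\int\chi(g_l)g_l\to\int\chi(f)f$ for every bounded continuous $\chi$. The quantile functions $t_{g_l}$ therefore converge to $t_f$ at its continuity points. In particular, they are eventually bounded away from zero on $(0,u]$. By bounded convergence,

$$N(u)=N_0(1)\int_0^ut_f(x)^{\beta-1}\,dx.$$

Since $N$ is differentiable, the monotone integrand is continuous. The result follows from (7). □

PROOF OF PROPOSITION 4.3. Dilations leave $c_p$ unchanged. We may therefore assume that $(\omega f_p(X_p))^{1/p}\to1$ in probability, where $\omega$ now depends on $p$. Let $P$ be the law of $X_p$, and let $w_p$ be its function $w$. We show that $w_p(u)\to u$.

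For $\lambda<\lambda'<1$ and every $k$-set $M$,

$$P\big(B(M,\lambda k^{-1/p})\big)\le P\big(\omega f_p>(\lambda')^{-p}\big)+(\lambda/\lambda')^p.$$

The right-hand side does not depend on $k$ or $M$, and it tends to zero as $p\to\infty$. Hence $\liminf_pw_p(u)\ge u\lambda^s$.

For $\lambda>1$, choose the $k$ centers independently with law $P$. The expected mass outside $B(M,\lambda k^{-1/p})$ is

$$\int\big[1-P(B(x,\lambda k^{-1/p}))\big]^k\,dP(x)\ \to\ \int e^{-\omega f_p\lambda^p}\,dP\quad\text{as }k\to\infty.$$

The limit is smaller than $1-u$ for large $p$, and then $w_p(u)\le u\lambda^s$.

Thus $w_p(u)\to u$ on $(0,1)$. Convexity gives $w_p'(u)\to1$, and (7) completes the proof. □

## REFERENCES

BOURNE, D. P., SCHMITZER, B. and WIRTH, B. (2018). Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

BRÉCHETEAU, C., FISCHER, A. and LEVRARD, C. (2021). Robust Bregman clustering. *Ann. Statist.* **49** 1679–1701.

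BUCKLEW, J. A. and WISE, G. L. (1982). Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inform. Theory* **28** 239–247.

CUESTA-ALBERTOS, J. A., GORDALIZA, A. and MATRÁN, C. (1997). Trimmed $k$-means: an attempt to robustify quantizers. *Ann. Statist.* **25** 553–576.

DONOHO, D. L. and HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont, CA.

FRADELIZI, M., MADIMAN, M. and WANG, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII* 45–60. Birkhäuser, Cham.

GALLEGOS, M. T. and RITTER, G. (2005). A robust method for cluster analysis. *Ann. Statist.* **33** 347–380.

GARCÍA-ESCUDERO, L. A. and GORDALIZA, A. (1999). Robustness properties of $k$ means and trimmed $k$ means. *J. Amer. Statist. Assoc.* **94** 956–969.

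GEORGOGIANNIS, A. (2016). Robust $k$-means: a theoretical revisit. In *Advances in Neural Information Processing Systems* **29** 2891–2899.

GRAF, S. and LUSCHGY, H. (2000). *Foundations of Quantization for Probability Distributions. Lecture Notes in Math.* **1730**. Springer, Berlin.

GRAF, S., LUSCHGY, H. and PAGÈS, G. (2012). The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.* **40** 1795–1828.

HENNIG, C. (2008). Dissolution point and isolation robustness: robustness criteria for general cluster analysis methods. *J. Multivariate Anal.* **99** 1154–1176.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

ZADOR, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* **28** 139–149.
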